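# Spurious Local Minima near the Flat Voltage Profile: Matching Bounds for Every DC Network

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least-squares recovery of the voltages of a connected resistive network with no slack bus, from exact power measurements at all buses. For this rank-one matrix sensing problem, Molybog, Sojoudi and Lavaei showed that star networks generically have no spurious solution in a fixed ball around the flat profile. We determine, up to absolute constants, how far such a guarantee extends for every topology and all conductances. One generalized eigenvalue of the Laplacian governs each open box around the flat profile with half-widths at most 1/5. When it is large, every critical point in the box is a global minimizer. When it is small, some true state in the box produces a spurious local minimum in the box, whichever norm is applied to the residual. Stars and the triangle turn out to be the only topologies with a radius that works for all conductances. For paths and rings with $n$ buses and unit conductances, the critical radii are asymptotic to $1/\sqrt{2n}$ and $\sqrt{2/n}$.

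**Keywords** Non-convex optimization · spurious local minima · matrix sensing · effective resistance

## 1 Introduction

Local search is the standard method for estimating the state of a power network, although the underlying problem is non-convex. Part of the reason for trusting it is that voltages stay near their nominal value, so only a small region has to be searched. This paper finds how small that region must be.

Consider a connected DC network with $n\ge2$ buses, line conductances $g_{ij}>0$ and Laplacian $L$. A voltage vector $v>0$ produces the nodal powers $p_i(v)=v_i(Lv)_i$. The true state $z$ is sought by minimizing

$$f_z(x)=\|p(x)-p(z)\|_2^2. \tag{1}$$

This is rank-one matrix sensing. The sensing operator annihilates $\mathbf 1\mathbf 1^T$, so the sharp restricted isometry bounds (Zhang, Sojoudi, and Lavaei 2019) do not apply.

**Definition 1** An open set $\mathscr X\subseteq\mathbb R^n_{>0}$ is *benign* if, for every $z\in\mathscr X$, each critical point of $f_z$ in $\mathscr X$ is a global minimizer. It *contains a trap* if there are $z\in\mathscr X$ and a closed ball $U\subset\mathscr X$ such that
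$$0<\min_Uf_z<\min_{\partial U}f_z .$$

A trap contains a spurious local minimum. Since the inequalities are strict, it survives small perturbations of $z$ and of the conductances. Our starting point is the following result.

**Theorem 1 (Molybog, Sojoudi, and Lavaei 2022, Proposition 3)** *For a star with arbitrary conductances, let $\mathscr X$ be the open Euclidean ball of radius $1/3$ around $\mathbf 1$. For every $z\in\mathscr X$ outside an explicit quadric, $f_z$ has no spurious second-order critical point in $\mathscr X$.*

Those authors indicate an extension to trees with an unspecified radius, and note that their argument does not cover cycles. Zhang, Lavaei, and Baldick (2019) bound the distance from the true state to the nearest spurious minimum in state estimation with redundant measurements. For DC networks with a slack bus, there are sufficient conditions for the uniqueness of power flow solutions (Taheri and Kekatos 2018) and a description of the stable ones (Jeeninga, De Persis, and van der Schaft 2020). To our knowledge, no earlier result forces spurious minima to exist in a general network. Non-uniqueness is not enough for this, since a second solution is a *global* minimizer of (1).

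**For a given network, how large can a region around the flat profile be before it contains a spurious local minimum?**

We answer this up to absolute constants. Section 2 gives a four-bus example, and Section 3 develops the tools. Section 4 states the main theorem and applies it to voltage bands and to balls. Section 5 obtains exact asymptotic constants for a class of networks, and Section 6 concludes. The two longer proofs are in the Appendix.

### Notation

Products, quotients and powers of vectors are entrywise. A constant vector is called *flat*. We write $d_i=L_{ii}$ and $\mathcal E(\psi)=\psi^TL\psi$. The effective resistance $\rho_{ij}=\max_\psi(\psi_i-\psi_j)^2/\mathcal E(\psi)$ is a metric on the buses. The Jacobian $J$ of $p$ satisfies

$$J(v)u=u\,Lv+v\,Lu,\qquad J(v)^Ty=y\,Lv+L(yv),\qquad p(v+u)-p(v-u)=2J(v)u. \tag{2}$$

For $v>0$, put $V(v)=Lv/v$ and $K(v)=L+\operatorname{diag}V(v)$, so that $J(v)=\operatorname{diag}(v)K(v)$. A *singular pair* $(v,u)$ consists of a non-flat $v>0$ and a nonzero $u\in\ker K(v)$. It lies *over* $\mathscr X$ if $v\in\mathscr X$. Its *fold coefficient* is
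$$T(v,u)=(u/v)^Tp(u).$$

## 2 Motivating example

Take a path on four buses with conductances $g,1,g$, where $g=2600$. For $s,t>0$, let

$$v=(1+s,\,1,\,1,\,1+t),\qquad u=\Big(\frac{1+s}{s^2},\ \frac{1+2s}{s^2},\ -\frac{1+2t}{t^2},\ -\frac{1+t}{t^2}\Big).$$

Substitution shows that $(v,u)$ is a singular pair along the curve $(1+2s)/s^2+(1+2t)/t^2=2g$, which passes through $s=t=0.02$. On this curve,

$$T(v,u)=g\Big(\frac{5+12s+8s^2}{s^4}-\frac{5+12t+8t^2}{t^4}\Big),$$

which changes sign at $s=t$. By Proposition 1 below, every neighborhood of $(1.02,1,1,1.02)$ contains a trap. Thus the smallest tree that is not a star can fail at voltage deviations of about two percent.

The model for this behavior is the cusp of Whitney (1955). Two sheets of $p$ meet along a fold while a third continues past it. A true state on the third sheet leaves a local minimum with nonzero residual on the fold.

## 3 Introducing the Poincaré number

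For $\varepsilon\in(0,1]^n$, let $\mathscr X_\varepsilon=\{v:|v_i-1|<\varepsilon_i\text{ for all }i\}$.

**Definition 2** The *Poincaré number* $\mu(\varepsilon)>0$ is defined by
$$\mu(\varepsilon)^2=\max_{\psi\text{ non-flat}}\ \min_{c\in\mathbb R}\ \frac{\sum_id_i\varepsilon_i^2(\psi_i-c)^2}{\mathcal E(\psi)}.$$
Equivalently, $\mu(\varepsilon)^{-2}$ is the second smallest eigenvalue of $L\psi=\lambda\,d\varepsilon^2\psi$.

To relate this number to the Jacobian, define for $v>0$

$$h_{ij}=\frac{g_{ij}}{v_iv_j},\qquad \theta_{ij}=1-\frac{v_j}{v_i},\qquad a_i=\sum_jh_{ij}\theta_{ij}^2 .$$

Let $L_v$ and $\mathcal E_v$ be the Laplacian and the quadratic form of the conductances $h_{ij}$.

**Lemma 1** *The pair $(v,u)$ is singular if and only if $\psi=uv$ is a non-flat solution of $L_v\psi=a\psi$. In that case,*
$$\sum_ia_i\psi_i=0,\qquad \mathcal E_v(\psi)=\sum_ia_i\psi_i^2=\min_c\sum_ia_i(\psi_i-c)^2. \tag{3}$$

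*Proof.* The matrix $\operatorname{diag}(1/v)K(v)\operatorname{diag}(1/v)$ has off-diagonal entries $-h_{ij}$ and diagonal entries $\sum_jh_{ij}(1-\theta_{ij}^2)$. It therefore equals $L_v-\operatorname{diag}a$. Since $a=0$ exactly when $v$ is flat, a nonzero solution $\psi$ is flat exactly when $v$ is. Multiplying the equation by $\mathbf 1^T$ and by $\psi^T$ gives (3). □

The next lemma uses the known fact that the Jacobian of a quadratic map is singular midway between two solutions (Makarov, Hill, and Hiskens 2000).

**Lemma 2** *If no singular pair lies over a convex open set $\mathscr X\subseteq\mathbb R^n_{>0}$, then $\mathscr X$ is benign. Moreover, each non-flat $z\in\mathscr X$ is the only critical point of $f_z$ in $\mathscr X$.*

*Proof.* Let $x\in\mathscr X$ be critical, so that $J(x)^T(p(x)-p(z))=0$. If $x$ is non-flat, then $p(x)=p(z)$, and (2) gives $J(\frac{x+z}2)(x-z)=0$. A flat midpoint would make $x-z$ flat, and hence $x$ flat. So the midpoint is non-flat and $x=z$.

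If $x$ is flat, criticality reads $Lp(z)=0$, so $p(z)$ is constant. It is nonnegative where $z$ is largest and nonpositive where $z$ is smallest. Hence $p(z)=0=p(x)$, and $z$ is flat. □

The converse direction rests on the following criterion, which is proved in the Appendix. It requires no nondegeneracy assumption on $K(v)$.

**Proposition 1** *Let $\mathscr X\subseteq\mathbb R^n_{>0}$ be open. If $T$ takes both signs on a connected set of singular pairs over $\mathscr X$, then $\mathscr X$ contains a trap. This remains true when the Euclidean norm in* (1) *is replaced by any fixed norm.*

Near the flat profile, $T$ measures the skewness of $\psi$.

**Lemma 3** *Let $(v,u)$ be a singular pair with $\|v-\mathbf 1\|_\infty\le\delta\le1/5$, and let $\psi=uv$. Then, with an absolute implied constant,*
$$T(v,u)=\tfrac52\sum_ia_i\psi_i^3+O(\delta)\,\|\psi\|_\infty\sum_ia_i\psi_i^2 .$$

*Proof.* Since $Lu=-V(v)u$, we have $T=-\sum_i\psi_i^3(Lv)_i/v_i^5$. Put $F=(\mathbf 1-v^{-2})/2$. Then

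$$\frac{(Lv)_i}{v_i^5}=v_i^{-2}\sum_jh_{ij}(\theta_{ij}-\theta_{ij}^2),\qquad (L_vF)_i=v_i^{-2}\sum_jh_{ij}\big(\theta_{ij}+\tfrac32\theta_{ij}^2+O(|\theta_{ij}|^3)\big).$$

Consequently $T=\sum_i(\frac52+O(\delta))a_i\psi_i^3-F^TL_v(\psi^3)$. The identity
$$\psi_i^3-\psi_j^3=3\psi_i^2(\psi_i-\psi_j)-(2\psi_i+\psi_j)(\psi_i-\psi_j)^2$$
and Lemma 1 give $\|L_v(\psi^3)\|_1\le9\|\psi\|_\infty\sum_ia_i\psi_i^2$. Finally, $\|F\|_\infty=O(\delta)$. □

Connected sets of singular pairs will come from a theorem of Browder (1960). It states that for a compact interval $I$, a compact convex set $B\subset\mathbb R^k$ and a continuous map $\Psi:I\times B\to B$, the set $\{(c,\xi):\Psi(c,\xi)=\xi\}$ has a connected subset that meets both ends of $I$.

**Lemma 4** *Let $B=\prod_i[\underline\xi_i,\bar\xi_i]$ and let $H:I\times B\to\mathbb R^k$ be continuous. Suppose that $H_i\le0$ whenever $\xi_i=\underline\xi_i$, and $H_i\ge0$ whenever $\xi_i=\bar\xi_i$. Then some connected set of zeros of $H$ meets both ends of $I$.*

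*Proof.* Let $\Psi(c,\xi)$ be the projection of $\xi-H(c,\xi)$ onto $B$. By the sign conditions, its fixed points are zeros of $H$. □

## 4 Using the Poincaré number

**Theorem 2 (Matching conditions)** *There is an absolute constant $C_0$ such that the following hold for every connected network and every $\varepsilon\in(0,1]^n$.*

*(a) If $\mu(\varepsilon)\le1/10$ and $\max_i\varepsilon_i\le1/5$, then no singular pair lies over $\mathscr X_\varepsilon$, and $\mathscr X_\varepsilon$ is benign.*

*(b) If $\mu(\varepsilon)\ge C_0$, then $\mathscr X_\varepsilon$ contains a trap. This holds for every fixed choice of norm in* (1).

*Proof of (a).* Suppose that a singular pair lies over $\mathscr X_\varepsilon$, and let $\psi$ be as in Lemma 1. Put $\phi=\psi-c\mathbf 1$, where $c$ attains the minimum in Definition 2. By (3),

$$0\ge\mathcal E_v(\phi)-\sum_ia_i\phi_i^2=\sum_{\{i,j\}}h_{ij}\Big[(\phi_i-\phi_j)^2-(v_i-v_j)^2\Big(\frac{\phi_i^2}{v_i^2}+\frac{\phi_j^2}{v_j^2}\Big)\Big].$$

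Label each line so that $\varepsilon_i\ge\varepsilon_j$. We have $|v_i-v_j|\le2\varepsilon_i\le2/5$, $v_i,v_j\ge4/5$ and $\phi_j^2\le2\phi_i^2+2(\phi_i-\phi_j)^2$. So the bracket is at least $\frac12(\phi_i-\phi_j)^2-\frac{75}4\varepsilon_i^2\phi_i^2$. Since $\frac{25}{36}g_{ij}\le h_{ij}\le\frac{25}{16}g_{ij}$, the sum is at least $(\frac13-30\mu(\varepsilon)^2)\mathcal E(\phi)>0$. This is a contradiction, and Lemma 2 applies. □

Part (b) is proved in the Appendix. The value of $C_0$ obtained there is very large and has not been optimized. Because the norm is arbitrary, no fixed normalization or invertible preconditioning of the measurements can remove the obstruction.

### 4.1 Voltage bands

Let $\lambda_2\le2$ be the second smallest eigenvalue of the normalized Laplacian. Since $\mu(\beta\mathbf 1)=\beta/\sqrt{\lambda_2}$, Theorem 2 gives the following.

**Corollary 1** *For $0<\beta\le1$, the band $\|v-\mathbf 1\|_\infty<\beta$ is benign if $\beta\le\sqrt{\lambda_2}/10$. It contains a trap if $\beta\ge C_0\sqrt{\lambda_2}$.*

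A family of networks therefore shares a benign band exactly when its spectral gap is bounded away from zero. A planar network with unit conductances and maximum degree $D$ has $\lambda_2\le8D/n$ (Spielman and Teng 2007), so its benign bands have width $O(\sqrt{D/n})$.

### 4.2 Euclidean balls

For the domain used in Theorem 1, the relevant quantity is
$$\Gamma=\max_{i\ne j}\frac{\rho_{ij}}{1/d_i+1/d_j}.$$

**Corollary 2** *For $0<R\le1$, the ball $\|v-\mathbf 1\|_2<R$ is benign if $R\le1/(15\sqrt\Gamma)$. It contains a trap if $R\ge2C_0/\sqrt\Gamma$.*

*Proof.* The ball is the union of the boxes $\mathscr X_\varepsilon$ with $\|\varepsilon\|_2\le R$. Let bus $o$ maximize $d_o$. Then $d_i(\psi_i-\psi_o)^2\le d_i\rho_{io}\mathcal E(\psi)\le2\Gamma\mathcal E(\psi)$, so all these boxes have $\mu(\varepsilon)^2\le2\Gamma R^2$. Also, $\rho_{ij}\ge\max\{1/d_i,1/d_j\}$ gives $\Gamma\ge1/2$. The first hypothesis thus implies $R\le1/5$ and $\mu(\varepsilon)\le1/10$, and Theorem 2(a) and Lemma 2 apply.

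For the second claim, let $i,j$ attain $\Gamma$. Take $\varepsilon_i=\varepsilon_j=R/2$ and all other entries small. The vector $\psi$ attaining $\rho_{ij}$ shows that $\mu(\varepsilon)^2\ge\Gamma R^2/4$. □

With unit conductances, a tree of diameter $\ell$ has $\Gamma\ge\ell/2$, so its critical radius is $O(\ell^{-1/2})$. Cycles can help considerably. For tori of side $N$ in dimensions one, two and three, the largest resistance has order $N$, $\log N$ and $1$ (Chandra et al. 1996). The critical radii accordingly have order $N^{-1/2}$, $(\log N)^{-1/2}$ and $1$.

### 4.3 Arbitrary conductances

The radius in Theorem 1 does not depend on the conductances. Exactly one other topology has this property.

**Corollary 3** *A connected graph admits a ball around $\mathbf 1$ that is benign for all conductances if and only if it is a star or a triangle. For any other graph and any $0<R\le1$, some choice of conductances puts a trap in the ball of radius $R$.*

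*Proof.* A star has $\Gamma\le1$. In a triangle,
$$1/\rho_{ij}\ge g_{ij}+\tfrac12\min\{g_{ik},g_{jk}\}\ge\tfrac12\min\{d_i,d_j\},$$
so $\Gamma\le2$. Any other connected graph has two disjoint lines $\{i,i'\}$ and $\{j,j'\}$. Give them conductance $t$, and give the other lines conductance $1$. Testing with the indicator of $\{i,i'\}$ yields $\rho_{ij}\ge n^{-2}$. Hence $\Gamma\ge t/(2n^2)$, which is unbounded in $t$. □

## 5 Exact asymptotic radii

Let $\Lambda$ be the largest eigenvalue of $L$, and let $\rho=\max_{i,j}\rho_{ij}$ be attained at buses $k,l$.

**Theorem 3** *Consider a sequence of networks with $\Lambda\rho\to\infty$. Suppose that for each $b\in\{k,l\}$ there is a unit vector $w^b$ with $\mathcal E(w^b)=(1-o(1))\Lambda$, whose support and its neighbors lie within resistance $o(\rho)$ of $b$. Fix $\kappa>0$. The ball of radius $R=\kappa\sqrt{2/(\Lambda\rho)}$ around $\mathbf 1$ is eventually benign if $\kappa<1$, and eventually contains a trap if $\kappa>1$.*

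*Proof.* Uniformly on the ball, $h_{ij}=(1+o(1))g_{ij}$ and $\sum_ia_i=(2+o(1))\mathcal E(v)\le(2+o(1))\Lambda R^2$. For a singular pair over the ball, (3) gives
$$\mathcal E_v(\psi)\le\tfrac14(\max\psi-\min\psi)^2\sum_ia_i\le(\kappa^2+o(1))\,\mathcal E_v(\psi).$$
This is impossible for $\kappa<1$, and Lemma 2 proves the first claim.

Let $\kappa>1$. Fix $s_1\in(1,\kappa^2)$ and a compact interval $I$ centered at $1/2$ on which $4s_1c(1-c)>1$. For $c\in I$ and $s\in[\frac12,s_1]$, the point
$$v=\mathbf 1+\sqrt{2s/(\Lambda\rho)}\,\big(\sqrt c\,w^k+\sqrt{1-c}\,w^l\big)$$
eventually lies in the ball. The vector $\rho a$ is supported on two disjoint clusters around $k$ and $l$, with masses $4sc+o(1)$ and $4s(1-c)+o(1)$.

If $\mathcal E_v(\psi)=1/\rho$, then $\psi$ varies by $o(1)$ on each cluster, and the largest possible value of $|\psi_k-\psi_l|$ is $1+o(1)$. For such $\psi$, the quadratic form $W(\psi)=\min_t\sum_ia_i(\psi_i-t)^2$ satisfies, uniformly,
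$$\rho W(\psi)=4sc(1-c)(\psi_k-\psi_l)^2+o(1).$$
So the top eigenvalue of $W$ relative to $\mathcal E_v$, modulo flat vectors, is $\nu=4sc(1-c)+o(1)$, and the others are $o(1)$.

Normalize the top eigenvector by $\psi_k-\psi_l=1$ and $\sum_ia_i\psi_i=0$. It depends continuously on $(c,s)$ and solves $\nu L_v\psi=a\psi$. It equals $1-c+o(1)$ on the first cluster and $-c+o(1)$ on the second.

Lemma 4 with $H=\nu-1$ now gives a connected set of singular pairs that meets both ends of $I$. On this set, Lemma 3 gives $\rho T=\frac52(1-2c)+o(1)$. This takes both signs, so Proposition 1 applies. □

For a path or a ring with unit conductances, let $w^b$ alternate in sign on $\lfloor\sqrt n\rfloor$ consecutive buses starting at $b$. Then $\Lambda\to4$, while $\rho\sim n$ for the path and $\rho\sim n/4$ for the ring. The critical radii are asymptotic to $1/\sqrt{2n}$ and $\sqrt{2/n}$. Closing a long path into a ring therefore asymptotically doubles its radius.

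## 6 Conclusion

For DC voltage recovery from nodal powers, one eigenvalue determines, up to an absolute factor, the scale at which spurious local minima enter a box around the flat profile. The guarantee for stars thus extends to every network, with radius of order $\Gamma^{-1/2}$, and this order cannot be improved. Networks with a slack bus, redundant measurements or complex voltages are not covered by these results.

## Appendix

### Proof of Proposition 1

We use standard facts about the dimension of semialgebraic sets (Bochnak, Coste, and Roy 1998). Proper principal submatrices of the Laplacian of a connected network are positive definite. For $v>0$ and $V=V(v)$, direct expansion gives

$$(v\phi)^T(L-\operatorname{diag}V)(v\phi)=\sum_{\{i,j\}}g_{ij}v_iv_j(\phi_i-\phi_j)^2 .$$

It follows that

$$\ker(L-\operatorname{diag}V)=\mathbb Rv,\qquad (v\sigma)^TK(v)(v\sigma)\ge2\mathcal E(v)\quad\text{for all }\sigma\in\{\pm1\}^n. \tag{4}$$

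**Lemma 5** *For real $b\ne0$, the equation $p(v)=b$ has finitely many solutions.*

*Proof.* Otherwise its complex solution set is unbounded. Take solutions with $\|v\|\to\infty$ and $v/\|v\|\to\hat v$. Then $p(\hat v)=0$, so the principal submatrix of $L$ on the support of $\hat v$ annihilates the nonzero part of $\hat v$. Hence $\hat v$ is flat.

Write $v=c\mathbf 1+w$ with $\mathbf 1^Tw=0$, so that $|c|\to\infty$ and $w/c\to0$. From $Lw=b/v$ we obtain $cw\to L^+b$, where $L^+$ is the pseudoinverse. Thus $\mathbf 1^Tb=w^TLw\to0$, and so $\mathbf 1^Tb=0$. But then $0=c^2w^TLw\to b^TL^+b>0$. □

**Lemma 6** *For $k\ge2$, the set of $v>0$ with $\dim\ker K(v)\ge k$ is empty or has dimension at most $n-k-1$.*

*Proof.* Since $K(v)\ne0$, we may assume $k\le n-1$. By (4), the fibers of $v\mapsto V(v)$ are rays. It therefore suffices to show that
$$Z=\{V\in\mathbb C^n:\ \dim\ker(L+\operatorname{diag}V)\ge k,\ \det(L-\operatorname{diag}V)=0\}$$
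is empty or has complex dimension less than $n-k-1$.

If not, the projection of $Z$ onto some set $F$ of $n-k-1$ coordinates is dense in $\mathbb C^F$. Choose a sequence in $Z$ with $V_F\to0$, and eliminate the indices in $F$ by Schur complements. The Schur complement $L'$ of $L$ is the Laplacian of a connected network on $k+1\ge3$ buses (Dörfler and Bullo 2013). That of $L+\operatorname{diag}V$ is symmetric of rank at most one, so it equals $-qq^T$ for a complex vector $q$. Consequently $q_iq_j\to-L'_{ij}\ge0$ for $i\ne j$. The Schur complement of $L-\operatorname{diag}V$ equals $2L'+qq^T+o(1)$ and is singular.

Suppose that $q$ converges along a subsequence. Every bus has a neighbor, so the limit has no zero entry, and all products $q_iq_j$ with $i\ne j$ are positive. For distinct $i,j,l$, we get $q_i^2=(q_iq_j)(q_iq_l)/(q_jq_l)>0$. The limit is therefore real with entries of one sign, and $2L'+qq^T\succ0$. This is a contradiction.

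Otherwise, along a subsequence some $|q_i|\to\infty$ and all other entries tend to zero. The determinant divided by $q_i^2$ then converges to a proper principal minor of $2L'$, which is positive. This is again a contradiction. □

Call $v$ a *fold* if $(v,u)$ is a singular pair with $\ker K(v)=\mathbb Ru$ and $T(v,u)\ne0$. Let $\operatorname{ind}(v)$ be the number of negative eigenvalues of $K(v)$.

**Lemma 7** *If $(v,u)$ is a singular pair, every neighborhood of $v$ contains an $(n-1)$-dimensional set of folds. If $v$ is itself a fold, then for small $t>0$,*
$$\operatorname{ind}(v-tu)-\operatorname{ind}(v+tu)=\operatorname{sign}T(v,u).$$

*Proof.* The derivative of $V$ in a direction $w$ is $(L-\operatorname{diag}V)w/v$. By (4), it can be any $\pi$ with $\sum_i\pi_iv_i^2=0$. Choose $w$ so that $\pi=V-\alpha\mathbf 1$, where $\alpha=\mathcal E(v)/\|v\|_2^2>0$. Every nonzero $u'\in\ker K(v)$ then satisfies
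$$\sum_i\pi_i{u_i'}^2=-\mathcal E(u')-\alpha\|u'\|_2^2<0.$$
Hence $K(v+tw)$ and $K(v-tw)$ are nonsingular with different indices for small $t>0$. So $\{\det K=0\}$ disconnects every small ball around $v$ and has dimension $n-1$ there. By Lemma 6, the ball contains a point of corank one.

Near that point, $\{\det K=0\}$ is the zero set of a simple eigenvalue $\lambda$, and the same computation gives $d\lambda\ne0$. It is thus a smooth hypersurface carrying a smooth unit null vector field $u$. The derivative of $V$ along $u$ is $2Lu/v$, so $d\lambda[u]=2T$. This proves the index formula.

If $T$ vanished on an open piece of the hypersurface, then $u$ would be tangent to that piece, and $p$ would be constant on the integral curves of $u$. This contradicts Lemma 5, because $\mathbf 1^Tp(v)=\mathcal E(v)>0$ at non-flat points. □

Now assume that $\mathscr X$ contains no trap for the chosen norm. Call two distinct non-flat points of $\mathscr X$ *partners* if they have the same image under $p$. The first step is a form of the link between local minima and open maps (Nouiehed and Razaviyayn 2018; Levin, Kileel, and Boumal 2022).

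*Step 1: if $x,z$ are partners and $x'\to x$, then $x'$ has a partner $z'\to z$.* By Lemma 5, there are arbitrarily small balls $U$ around $z$ with $p\ne p(z)$ on $\partial U$. For $x'$ near $x$, we have $f_{x'}(z)<\min_{\partial U}f_{x'}$. Since there is no trap, $f_{x'}$ vanishes somewhere in $U$.

*Step 2: $K$ is nonsingular at every point that has a partner.* First let $x$ be a fold with a partner $z$. Choose its null vector $u_0$ so that $T(x,u_0)>0$, and put $y=u_0/x$. Then $J(x)^Ty=0$, and the quadratic form $w\mapsto y^Tp(w)$ is positive definite on $\ker J(x)$. Hence $y^Tp(w)+M\|J(x)w\|_2^2$ is positive definite for large $M$. For small $w$, the vector $r=p(x+w)-p(x)=J(x)w+p(w)$ therefore satisfies
$$y^Tr\ge-2M\|r\|_2^2 .$$
By Step 1, this inequality also holds for $r=p(z')-p(z)$ and all $z'$ near $z$. This forces $J(z)^Ty=0$.

Put $v=(x+z)/2$ and $u=(x-z)/2$. As in Lemma 2, $(v,u)$ is a singular pair. By linearity, $J(v)^Ty=J(u)^Ty=0$. The last equation reads $L(yu)=-y\,Lu=V(v)\,yu$, so $yu/v$ is flat by (4).

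Let $N_v=\ker J(v)^T=\{u'/v:u'\in\ker K(v)\}$. Call $\eta\in N_v$ *special* if $y\eta$ is flat for some nonzero $y\in N_v$. We have shown that $x=v+v\eta$ for a non-flat $v>0$ and a nonzero special $\eta$.

We claim that the special vectors have empty interior in $N_v$. Otherwise an open set of them has the largest support occurring in $N_v$. For these vectors $y\eta\ne0$, so $\eta$ has no zero entry and $1/\eta\in N_v$. This is a rational identity on $N_v$, so it holds for every $\eta\in N_v$ without zero entries. The iteration $\eta\mapsto(\eta+1/\eta)/2$ then stays in $N_v$ and converges to a vector in $\{\pm1\}^n$. This contradicts (4).

In particular, no nonzero special vector exists when $\dim N_v=1$. By Lemma 6, the folds that have a partner lie in a set of dimension at most $(n-k-1)+(k-1)=n-2$.

Finally, suppose that any point $x$ with singular $K(x)$ has a partner. By Step 1, all nearby points have partners. This contradicts Lemma 7 and the dimension bound just proved.

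*Step 3: $T$ cannot change sign.* Let $\mathscr P$ be the set of singular pairs over $\mathscr X$. For $(v,u)\in\mathscr P$ and small $t>0$, the points $v\pm tu$ are partners by (2). By Step 2, the integer
$$\iota(v,u)=\operatorname{ind}(v-tu)-\operatorname{ind}(v+tu)$$
does not depend on small $t$ and is locally constant on $\mathscr P$.

Fix such a $t$. By Step 1, each $x'$ near $v+tu$ has a partner $z'$ near $v-tu$. This gives a pair $(\frac{x'+z'}2,\frac{x'-z'}{2t})\in\mathscr P$ near $(v,u)$, from which $x'$ is recovered linearly. Thus $\mathscr P$ has local dimension at least $n$ everywhere.

By Lemma 6, the pairs of corank at least two form a set of dimension at most $n-1$. So the pairs of corank one are dense in $\mathscr P$, and Lemma 7 gives $\iota=\operatorname{sign}T$ wherever $T\ne0$. Hence $T$ cannot take both signs on a connected subset of $\mathscr P$. □

### Proof of Theorem 2(b)

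We construct solutions of $L_v\psi=a\psi$ for which most of the mass of $a$ sits near two levels of $\psi$. Shifting these levels reverses the skewness. The barriers that keep the levels apart come from the dyadic truncation of Maz'ya (1985).

**Lemma 8** *Let $m\in\mathbb R^n_{>0}$ and $\eta\in(0,1)$. Suppose that $\zeta\ge0$ is nonzero and $\mathcal E(\zeta)\le\sum_im_i\zeta_i^2$. Then there is $\phi\in[0,1]^n$, supported within the support of $\zeta$, such that $A=\{i:\phi_i>1-\eta\}$ is nonempty and*
$$(L\phi)_i\le(6/\eta)\,m_i\mathbf 1_A(i)\quad\text{for all }i.$$

*Proof.* For $k\in\mathbb Z$, let $\zeta^{(k)}=\min\{1,(2^{-k}\zeta-1)_+\}$, and let $M_k$ be the sum of $m_i$ over the buses with $\zeta_i\ge2^{k+1}$. The vectors $2^k\zeta^{(k)}$ are nondecreasing functions of $\zeta$ that sum to $\zeta$. Hence
$$\sum_k4^k\mathcal E(\zeta^{(k)})\le\mathcal E(\zeta)\le\sum_im_i\zeta_i^2<12\sum_k4^kM_k .$$
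So $\mathcal E(\zeta^{(k)})<12M_k$ for some $k$. At this $\zeta^{(k)}$, the function
$$\Phi(\phi)=\tfrac12\mathcal E(\phi)-\frac6\eta\sum_im_i(\phi_i-1+\eta)_+$$
is negative. Let $\phi$ minimize $\Phi$ over the vectors in $[0,1]^n$ with the required support. Then $A\ne\emptyset$. If $\phi_i>0$, the bound follows because decreasing $\phi_i$ cannot decrease $\Phi$. If $\phi_i=0$, then $(L\phi)_i\le0$. □

*Step 1: barriers.* Put $\gamma=1/40$ and
$$G(t)=\frac{1-e^{-t/\gamma}}{1-e^{-(1-2\gamma)/\gamma}},\qquad \eta=1-G(1-3\gamma).$$
Let $\delta\le1/5$ be a small absolute constant, fixed below. The implied constants in this proof are absolute and do not depend on $\delta$. Set $\omega=\delta\varepsilon$, $\lambda=(\delta\mu(\varepsilon))^{-2}$ and $m=\lambda d\omega^2$.

By Definition 2, the equation $L\zeta=m\zeta$ has a solution that changes sign. Its positive part satisfies $\mathcal E(\zeta_+)\le\zeta_+^TL\zeta=\sum_im_i(\zeta_+)_i^2$, and the negative part behaves likewise. Lemma 8 yields $\phi^+$ and $\phi^-$ with disjoint supports, together with nonempty sets $A^+$ and $A^-$. Define
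$$\underline\xi=G^{-1}(\phi^+)\in[0,1-2\gamma]^n,\qquad \bar\xi=\mathbf 1-G^{-1}(\phi^-)\in[2\gamma,1]^n .$$
Since the supports are disjoint, $\underline\xi<\bar\xi$. Every $\xi$ in the box $B=[\underline\xi,\bar\xi]$ satisfies $\xi>1-3\gamma$ on $A^+$ and $\xi<3\gamma$ on $A^-$.

*Step 2: voltages.* Let $\sigma\in\{\pm1\}^n$ be a maximum cut. At each bus $i$, the lines to buses of the opposite sign have total conductance at least $d_i/2$. Let $\chi$ be the continuous function that equals $0$ below $\gamma$, equals $1$ above $2\gamma$, and is linear in between. For $\xi\in B$, define

$$v_i=\begin{cases}1+\sigma_i\omega_i\chi(1-\xi_i),& i\in A^+,\\ 1+\sigma_i\omega_i\chi(\xi_i),& i\in A^-,\\ 1,&\text{otherwise.}\end{cases}$$

Then $v\in\mathscr X_\varepsilon$ and $\|v-\mathbf 1\|_\infty\le\delta$. For $c\in I=[\frac13,\frac23]$, put $\psi=\xi-c\mathbf 1$ and

$$H_i(c,\xi)=v_i^2(L_v\psi-a\psi)_i=\sum_jg_{ij}S_{ij},\qquad S_{ij}=(\xi_i-\xi_j)+\frac{\theta_{ij}(\xi_i-\xi_j)-\theta_{ij}^2\psi_i}{1-\theta_{ij}} .$$

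*Step 3: signs on the faces of $B$.* Suppose that $\xi_i=\underline\xi_i$. The increasing function $Q(t)=\gamma(e^{t/\gamma}-1)$ satisfies
$$Q(t)\ge t+\frac{\min\{t^2,\gamma^2\}}{3\gamma},\qquad G(s)-G(t)=G'(s)\,Q(s-t).$$
For a neighbor $j$, write $\theta=\theta_{ij}$, $\Delta=\xi_i-\xi_j$ and $\underline\Delta=\underline\xi_i-\underline\xi_j\ge\Delta$. We claim that, for small $\delta$,
$$S_{ij}\le Q(\underline\Delta)-\theta^2/20. \tag{5}$$

**Case 1** $\theta=0$. Then $S_{ij}=\Delta\le Q(\underline\Delta)$.

**Case 2** Either $|\Delta|\ge\gamma$, or $j\in A^-$ and $v_j\ne1$. In the latter situation, $\xi_j>\gamma$ and $\underline\xi_j=0$. In both situations, $Q(\underline\Delta)\ge\Delta+\gamma/3$. On the other hand, $S_{ij}+\theta^2/20=\Delta+O(\delta)$.

**Case 3** Neither of the above holds. If $i\in A^-$, then $\xi_i=0$ and $v_i=1$. So $\theta\ne0$ requires $i$ or $j$ to lie in $A^+$. Since $|\Delta|<\gamma$, we obtain $\xi_i>1-4\gamma$ and $\psi_i>1/5$. Using $\theta\Delta\le\frac52\Delta^2+\theta^2/10$ and $\frac12\le1-\theta\le2$, we find
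$$S_{ij}\le\Delta+5\Delta^2-\theta^2/20\le Q(\underline\Delta)-\theta^2/20.$$

Summing (5) over $j$ gives
$$H_i\le\frac{(L\phi^+)_i}{G'(\underline\xi_i)}-\frac1{20}\sum_jg_{ij}\theta_{ij}^2 .$$
For $i\notin A^+$, this is nonpositive by Lemma 8. For $i\in A^+$, we have $v_i=1+\sigma_i\omega_i$, so $|\theta_{ij}|\ge\omega_i/2$ whenever $\sigma_j\ne\sigma_i$. With the absolute constant $C_1=6/(\eta G'(1))$, it follows that
$$H_i\le\big(C_1\lambda-\tfrac1{160}\big)d_i\omega_i^2 .$$
This is nonpositive when $\mu(\varepsilon)\ge C_0:=\sqrt{160C_1}/\delta$.

Replacing $(c,\xi)$ by $(1-c,\mathbf 1-\xi)$ and exchanging the labels $+$ and $-$ preserves $v$ and reverses $H$. Hence $H_i\ge0$ whenever $\xi_i=\bar\xi_i$.

Lemma 4 now gives a connected set of zeros of $H$ that meets both $c=\frac13$ and $c=\frac23$. On this set, $\psi$ is positive on $A^+$ and negative on $A^-$. By Lemma 1, the pairs $(v,\psi/v)$ form a connected set of singular pairs over $\mathscr X_\varepsilon$.

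*Step 4: the sign of $T$.* Consider a zero of $H$ with $c=\frac13$, and let $M=\{i:\frac1{10}\le\xi_i\le\frac9{10}\}$. If $i\in M$ and $\theta_{ij}\ne0$, then $j\in A^+\cup A^-$, and so $|\psi_i-\psi_j|\ge\gamma$. Together with (3) and $\|\psi\|_\infty\le1$, this gives
$$\sum_{i\in M}a_i\le O(\delta^2)\,\mathcal E_v(\psi)\le O(\delta^2)\sum_ia_i .$$
Outside $M$, we have $\psi_i\in[-\frac13,-\frac7{30}]\cup[\frac{17}{30},\frac23]$. On this set, $t^3-t/5\ge1/50$. Since $\sum_ia_i\psi_i=0$,
$$\sum_ia_i\psi_i^3=\sum_ia_i(\psi_i^3-\psi_i/5)\ge\big(\tfrac1{50}-O(\delta^2)\big)\sum_ia_i .$$
By Lemma 3, $T\ge(\frac1{20}-O(\delta))\sum_ia_i$. Fix $\delta$ small enough that this is positive and that (5) holds. By symmetry, $T<0$ at every zero with $c=\frac23$. Proposition 1 now shows that $\mathscr X_\varepsilon$ contains a trap. □
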